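# Pooled Networks Can Provably Fail to Be Robust: Sharp Multi-Class Bounds Under Structured Data with Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A typical convolutional classifier encodes patches, sums the codes, and applies a linear head. Li and Li (2025) study adversarial training of such a network on $k$-class patch data in which every class owns a private robust feature. We ask how far a robustness guarantee can extend when the classes remain well separated but *share* their robust features. First, we construct data on which every pooled network, whatever its patch encoder and however it is trained, has $\ell_\infty$-robust accuracy at most $k^{-1+o(1)}$. This holds at any fixed fraction of the class separation $\Delta$, although one hidden layer after pooling attains the optimal radius $\Delta/2$. Then, we show that the bound is sharp. For each integer $J\ge1$ and each fixed ratio $\epsilon/\Delta$ strictly between $\frac1{4J}$ and $\frac1{4J-2}$, the worst-case number of classes that can be made $\epsilon$-robust is
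$$2^{(\log k)^{1-1/J+o(1)}}.$$
Finally, we locate the radii at which robustness returns: $\Theta(\Delta/\log\log k)$ for polynomially many classes, $\Delta/(\log k)^{1+o(1)}$ for most classes, and $\Theta(\Delta/k)$ for all classes.

## 1 Introduction

Images from different classes are usually much farther apart than the perturbations used to attack classifiers (Yang et al., 2020). A robust classifier therefore exists, and theory has mostly asked why training does or does not find one.

Li and Li (2025) address this question through the robust and non-robust features of Ilyas et al. (2019). In their model, an input of class $y$ has a few strong patches along a direction $\boldsymbol u_y$ and many weak patches along a direction $\boldsymbol v_y$. Each logit is a sum over patches. Their Theorem 4.4 states that adversarial training reaches robust test error $o(1)$, at a radius that is a small fraction of the class separation and need not shrink with $k$. They propose deeper networks and multi-step attacks as the next steps.

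In that model, a single strong patch reveals the label. Natural classes instead share edges, colors and parts, and differ in how much of each they contain. This leads to two questions.

> **Q1:** *If well-separated classes share their robust features, must a robust pooled network exist?*
>
> **Q2:** *If not, how many classes can be protected at a given fraction of the separation?*

We keep the axis-aligned features, the sparse strong patches, the dense weak patches and the Gaussian noise. We let the patch encoder be an arbitrary function, so our impossibility results cover every depth, width and training algorithm. Our results are as follows.

- With shared features, *every* pooled network can be close to chance under attack, even when the radius is a vanishing fraction of the separation (Theorem 4.1 and Corollary 4.4). Thus separation cannot replace the private-feature assumption, and neither a deeper encoder nor a stronger training attack helps.
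- A construction valid for all separated data matches this bound, including the exponent $1-1/J$ (Theorem 4.2). We also find three critical radii (Theorem 4.3).
- The obstruction lies in the multi-class linear head. It disappears for $k=2$, and it disappears for every $k$ if one hidden layer follows the pooling (Proposition 3.1).

### 1.1 Related Works

**Feature Learning Theory of Adversarial Training.** Li and Li (2025) build on the patch model of Allen-Zhu and Li (2023). Allen-Zhu and Li (2022), and more recently Zhang et al. (2026) and Lee and Chung (2026), analyze adversarial training with binary labels, where our obstruction cannot appear. None of our proofs relies on these training theorems.

**Architectural Limits on Robustness.** Li et al. (2022) show that robustness on separated data can require exponentially large networks. Our bounds hold at every size. Singla et al. (2021) show that shift invariance can reduce margins. We measure separation after factoring out all permutations of the patches, so invariance is not the cause of our loss. Qian et al. (2020) report that reducing a multi-class task to binary ones can improve robustness.

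**Multi-Class Linear Heads.** The closest earlier work on the head is Daniely et al. (2012). They prove that an argmax of affine scores simulates trees of halfspaces, and that it is strictly weaker than all-pairs classification. We reuse their simulation idea. Their features are fixed and there is no adversary, whereas our learner may choose any patch features. To our knowledge, no earlier result bounds the resulting loss in terms of $k$ and $\epsilon/\Delta$.

**Related Tools from Geometry.** Our positive result adapts the slab-cutting argument of Indyk (2001) and the recursion used in metric Ramsey theory (Bartal et al., 2005). Andoni et al. (2008) prove a matching limit on decision trees for $\ell_\infty$ nearest-neighbor search. Our certificate of non-robustness resembles the stresses that block expansive motions in rigidity theory (Connelly et al., 2003). Pairwise and joint separation are also compared in work on entropy duality (Artstein et al., 2004), whose central conjecture has a recent counterexample (OpenAI, 2026). We use no result from that line.

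## 2 Problem Setup

### 2.1 Notations

Logarithms are in base 2, and asymptotic notation refers to $k\to\infty$. An input is $\boldsymbol X=(\boldsymbol x_1,\dots,\boldsymbol x_P)\in(\mathbb R^d)^P$, and $\|\boldsymbol X\|_\infty$ is its largest absolute entry. For a permutation $\pi$ of $[P]$, the input $\pi\boldsymbol X$ has the same patches in permuted order.

### 2.2 Data Distribution

**Definition 2.1 (Template Data).** A *template family* consists of $\boldsymbol T_1,\dots,\boldsymbol T_k\in(\mathbb R^d)^P$, with $k\ge2$. Its *separation* is
$$\Delta:=\min_{a\ne b}\ \min_\pi\|\boldsymbol T_a-\pi\boldsymbol T_b\|_\infty .$$
A sample is $(\pi\boldsymbol T_y+\boldsymbol\xi,\,y)$, where $y$ and $\pi$ are uniform and $\boldsymbol\xi\sim\mathcal N(\boldsymbol 0,\sigma_n^2\mathcal I)$, all independent.

Our positive results hold for all template families. Our negative results use the following special ones.

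**Definition 2.2 (Shared-Feature Data).** Let $\boldsymbol u_1,\dots,\boldsymbol u_W,\boldsymbol v_1,\dots,\boldsymbol v_k$ be distinct coordinate vectors. In a *shared-feature family of strength $\alpha$*, each $\boldsymbol T_y$ consists of

- $P_R$ robust patches, each of the form $\alpha_p\boldsymbol u_w$ with $w\in[W]$ and $\alpha_p\in[\alpha,2\alpha]$;
- $P-P_R$ non-robust patches equal to $\beta\boldsymbol v_y$.

Our constructions specify only the robust patches. Their conclusions at radius $\epsilon$ hold for all $d\ge W+k$, all $P\ge P_R$, and all $0\le\beta\le\min\{\alpha,\epsilon\}$. For large $k$ they have $W+k\le k^2$ and $P_R\le k^3$.

**Comparison with Private Features.** In the model of Li and Li, class $y$ uses only $\boldsymbol u_y$. The logits $\sum_p\operatorname{ReLU}(\langle\boldsymbol u_i,\boldsymbol x_p\rangle-\alpha/2)$ then protect every template at every radius below $\alpha/2$, for any $k$.

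### 2.3 Network Learner

**Definition 2.3 (Pooled Network).** A *pooled network* has logits
$$F_i(\boldsymbol X)=\sum_{p\in[P]}g_i(\boldsymbol x_p),\qquad i\in[k],$$
where the functions $g_i:\mathbb R^d\to\mathbb R$ are arbitrary.

This includes the network of Li and Li. It also includes every deep patch encoder followed by average pooling and an affine head.

### 2.4 Adversarial Robustness

Let $\mathcal B_a$ be the set of inputs within $\ell_\infty$-distance $\epsilon$ of some $\pi\boldsymbol T_a$. Class $a$ is *$\epsilon$-robust* for $\boldsymbol F$ if $F_a>F_b$ on $\mathcal B_a$ for all $b\ne a$. Without noise, the robust accuracy of a pooled network is its fraction of robust classes.

**Definition 2.4 (Guaranteed Number of Robust Classes).** $N(k,r)$ is the largest integer such that every $k$-class template family with separation $\Delta>0$ admits a pooled network with at least that many $r\Delta$-robust classes.

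## 3 Warm Up: Two Classes Are Easy, but Three Are Not

No classifier protects all classes at radius $\Delta/2$, since two of the sets $\mathcal B_a$ then meet. Below that radius, pooled features retain all the information needed.

**Proposition 3.1 (The Existence of Robust Pooled Features).** *Consider any template family with separation $\Delta$.*

1. *If $\epsilon<\Delta/2$, there are functions $\varphi_{ab}(\boldsymbol X)=\sum_p\psi_{ab}(\boldsymbol x_p)$ such that the logits $-\sum_{b\ne a}\operatorname{ReLU}(-\varphi_{ab})$, for $a\in[k]$, make all classes $\epsilon$-robust.*
2. *If $\epsilon<\Delta/(2k-2)$, some pooled network makes all classes $\epsilon$-robust.*

For $k=2$, the second radius is optimal. For larger $k$ it loses a factor $k-1$, and a loss of this order is necessary.

**Proposition 3.2 (A Cyclic Obstruction).** *For every $k\ge2$ there is a shared-feature family with $W=1$ and $\Delta\ge\lceil\frac{k+1}3\rceil\frac{\alpha}{k+1}$ on which no pooled network makes all classes robust at radius $\alpha/(2k+2)$.*

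For $k=3$, the example has five robust patches, and the two propositions match exactly at radius $\Delta/4$. However, this proposition forces only one class to fail. We next show that almost all classes can be forced to fail.

## 4 Main Results

Below, $k_0$ is an absolute constant.

**Theorem 4.1 (Pooled Networks Protect Few Classes).** *For every $k\ge k_0$ and every integer $J\ge1$, there is a shared-feature family with separation $\Delta=\alpha$ and the following property. If*
$$\epsilon\ge\Big(1+\frac1{\sqrt{\log k}}\Big)\frac{\Delta}{4J},$$
*then the set $S$ of $\epsilon$-robust classes of any pooled network satisfies*
$$|S|\le2^{\,24(\log k)^{1-1/J}(8\log\log k)^{2/J}}.$$

**Theorem 4.2 (The Exponent Is Optimal).** *Let $J\ge1$ be an integer. For every template family with separation $\Delta$ and every $\epsilon<\Delta/(4J-2)$, some pooled network with a ReLU encoder has at least*
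$$2^{(\log k)^{1-1/J}}$$
*classes that are $\epsilon$-robust.*

Together, for fixed $J$ and $r$, these theorems give
$$\log N(k,r)=(\log k)^{1-1/J+o(1)}\qquad\text{when}\quad\frac1{4J}<r<\frac1{4J-2}.$$
For example, $N(k,1/7)=2^{(\log k)^{1/2+o(1)}}$. We next let the radius shrink with $k$.

**Theorem 4.3 (Three Critical Radii).** *Let $k\ge k_0$ and $0<\delta<1$.*

- ***Polynomially many classes.*** *If $r=O(1/\log\log k)$, then $N(k,r)=k^{\Omega(1)}$. If $r\log\log k\to\infty$, then $N(k,r)=k^{o(1)}$.*
- ***Most classes.*** *If $r\le\frac{\delta}{5\log k\log\log k}$, then $N(k,r)\ge(1-\delta)k$. If $r\ge\frac{21\log\log k}{\log k}$, then $N(k,r)\le k/\log k$.*
- ***All classes.*** *If $r<\frac1{2k-2}$, then $N(k,r)=k$. If $r\ge\frac3{2k+2}$, then $N(k,r)<k$.*

*All three negative statements are witnessed by shared-feature families.*

Finally, we return to noisy data, with the noise level and radius scaled as in Li and Li.

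**Corollary 4.4 (No Training Algorithm Yields a Robust Pooled Network).** *Let $\epsilon=1$, $\beta=1/2$, $\sigma_n=d^{-1/2}$ and $3\le\alpha=o(\log\log k)$. Let $d\ge k^2$ and $P\ge k^4$ be polynomial in $k$. There is a shared-feature distribution with separation $\alpha$ such that:*

- *Some pooled network has standard test accuracy $1-o(1)$.*
- *Some network with one hidden layer after pooling has robust test accuracy $1-o(1)$.*
- *Every pooled network has robust test accuracy at most $k^{-1+o(1)}$.*
- *The same bound holds with overlapping receptive fields, that is, for all logits $\sum_{p\in\mathbb Z_P}G_i(\boldsymbol x_p,\dots,\boldsymbol x_{p+s-1})$ with arbitrary $G_i$ and $s\le P/k^7$.*

If $\alpha\to\infty$, this distribution satisfies both conditions of Assumption 2.3 of Li and Li, with $\tau=3$. Robust patches are much stronger than non-robust ones, and $\sum_p\alpha_p^3\ll(P-P_R)\beta^3$. The radius is also much smaller than the separation.

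## 5 Technique Overview: From Arbitrary Encoders to Graphs

### 5.1 Analysis for the Impossibility Results

Call $\boldsymbol h_1,\dots,\boldsymbol h_k\in\{0,\dots,B\}^W$ a *$B$-code* if $\|\boldsymbol h_a-\boldsymbol h_b\|_\infty=B$ for all $a\ne b$.

**Step I: Ramps Make Every Encoder Affine.** We represent each coordinate of $\boldsymbol h_a$ by the position of a blurred edge, along which the amplitude rises from $\alpha$ to $2\alpha$. Shifting the edge changes each patch only slightly. As a multiset, however, the shift just replaces one patch of amplitude $\alpha$ by one of amplitude $2\alpha$. Every pooled logit is therefore affine in the edge positions.

**Lemma 5.1 (Ramp Encoding).** *For every $B$-code and integer $Q\ge1$, there is a shared-feature family with separation $\alpha$ and the following property. Let $\epsilon\ge(1+1/Q)\alpha/(2B)$. For every pooled network there are vectors $\boldsymbol\omega_a\in\mathbb R^W$ such that any two distinct $\epsilon$-robust classes satisfy*
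$$\langle\boldsymbol\omega_a-\boldsymbol\omega_b,\ \boldsymbol h_a-\boldsymbol h_b\rangle>\Big(1+\frac1Q\Big)\|\boldsymbol\omega_a-\boldsymbol\omega_b\|_1.\tag{1}$$

**Step II: A Weighted Graph Certifies Failure.** Call a pair $\{a,b\}$ *$w$-long* if $|h_{aw}-h_{bw}|\ge2$. Inequality (1) can hold only with the help of coordinates in which the pair is long. The next lemma shows that this help is insufficient when each coordinate has few long pairs at each vertex.

**Lemma 5.2 (Graph Certificate).** *Suppose (1) holds for all pairs in $S\subseteq[k]$. Give these pairs weights $\lambda_{ab}\ge0$. Suppose that, for every $a\in S$ and $w\in[W]$, the $w$-long pairs containing $a$ have total weight at most $\eta$, where $\eta>0$. Then*
$$\sum_{\{a,b\}\subseteq S}\lambda_{ab}\le BQ\eta\,|S|\log k .$$

**Step III: Sunflowers Supply a Certificate in Every Large Set.** The network chooses which classes to protect, so we must defeat every large set $S$. We identify classes with words, and let each coordinate measure agreement with two reference words on a logarithmic scale. We group the words of $S$ by their letters on a random set of positions, and split the groups into sunflowers. A typical move within a sunflower creates no new agreement and loses at most one level of the old agreement. Hence almost no pair is long in any given coordinate.

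### 5.2 Analysis for the Positive Results

Call $S\subseteq[k]$ *realizable* if there are bounded ReLU networks $g_c$, for $c\in S$, whose pooled logits satisfy $F_c>F_{c'}$ on $\mathcal B_c$ for all distinct $c,c'\in S$. Singletons are realizable. Giving every class outside $S$ a sufficiently negative constant logit makes all classes of a realizable set $\epsilon$-robust.

**Lemma 5.3 (Threshold Cuts).** *For any $a\ne b$ there are numbers $q_1,\dots,q_k\ge0$, with $q_a=0$ and $q_b\ge\Delta$, such that the following hold whenever $t'-t>2\epsilon$.*

1. *For some bounded ReLU network $\psi$, the function $\varphi(\boldsymbol X)=\sum_p\psi(\boldsymbol x_p)$ is at least $1/2$ on $\mathcal B_c$ if $q_c\le t$, and at most $-1/2$ on $\mathcal B_c$ if $q_c\ge t'$.*
2. *If $L\subseteq\{c:q_c\le t\}$ and $L'\subseteq\{c:q_c\ge t'\}$ are realizable, then so is $L\cup L'$.*

We apply these cuts recursively, each time discarding the classes with $t<q_c<t'$. Below radius $\Delta/(4J-2)$ there are $2J-1$ disjoint intervals to choose from, and one of them discards few enough classes.

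## 6 Conclusion, Limitations and Future Works

Private robust features allow a pooled network to be robust at a constant fraction of the class separation. With shared features, the worst-case radius for most classes falls by a factor $(\log k)^{1+o(1)}$. At any constant fraction, only $k^{o(1)}$ classes can be protected. An extension of the theory of Li and Li to general separated data must therefore shrink the radius or change the architecture.

Several limitations remain. The exponent is exact on the intervals $\frac1{4J}<r<\frac1{4J-2}$; between them, monotonicity only places it between two consecutive values. The critical radius for most classes is determined up to a factor $O((\log\log k)^2)$. The main constructions need very large $k$ and polynomially many patches, and do not cover position-dependent encoders or global receptive fields. Our positive results prove existence, and whether adversarial training attains them is open.

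## A Preliminary for Proof Technique

We use Hall's marriage theorem and three other classical facts.

**Lemma A.1 (Erdős and Rado, 1960).** *Any set of more than $n!(K-1)^n$ words of length $n$ contains a $K$-sunflower: $K$ words whose letters, at each position, are either all equal or all distinct.*

This is the sunflower lemma applied to the sets $\{(i,c_i):i\in[n]\}$.

**Lemma A.2 (Chernoff).** *A binomial variable with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.*

**Lemma A.3 (Turán).** *A graph with $s$ vertices and average degree at most $D$ has an independent set of size at least $s/(D+1)$.*

## B Detailed Proofs for Section 3

### B.1 Proof of Proposition 3.1

For each $a<b$, take $\varphi_{ab}$ from Lemma 5.3 with $t=0$ and $t'=\Delta$, and set $\varphi_{ba}=-\varphi_{ab}$. On $\mathcal B_a$, logit $a$ equals $0$ and every other logit is at most $-1/2$. This proves the first claim.

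For the second, we show by induction that every nonempty $S\subseteq[k]$ is realizable. If $|S|\ge2$, apply Lemma 5.3 to two of its classes. The values $q_c$ for $c\in S$ span an interval of length at least $\Delta$. Two consecutive values therefore differ by at least $\Delta/(k-1)>2\epsilon$. Cut there, apply induction to both sides, and take the union. ∎

### B.2 Proof of Proposition 3.2

Say that the patch $\alpha(1+\frac t{k+1})\boldsymbol u_1$ has *level* $t$. Give class $a$ the following $2k-1$ robust patches:
$$a-1\text{ at level }0,\qquad k\text{ at level }a,\qquad k-a\text{ at level }k+1.$$

**Separation.** For $a<b$, sort both lists of levels in increasing order. At ranks $a$, $k$ and $k+b-1$, they differ by $a$, $b-a$ and $k+1-b$, respectively. These integers sum to $k+1$, so one is at least $\lceil(k+1)/3\rceil$. Order statistics of the $\boldsymbol u_1$-coordinates are permutation invariant and 1-Lipschitz, which gives the bound on $\Delta$.

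**Attack.** The radius $\alpha/(2k+2)$ is half a level. Define $\boldsymbol X_a^\pm\in\mathcal B_a$ by erasing the non-robust patches and moving the levels $0$, $a$, $k+1$ to $\frac12$, $a\pm\frac12$, $k+\frac12$.

Read class indices cyclically. Up to order, $\boldsymbol X_{a+1}^-$ is obtained from $\boldsymbol X_a^+$ by moving one patch from level $k+\frac12$ to level $\frac12$. This is immediate for $a<k$. For $a=k$, the counts at levels $(\frac12,k+\frac12)$ are $(k-1,k)$ in $\boldsymbol X_k^+$ and $(k,k-1)$ in $\boldsymbol X_1^-$.

Let $\omega_i$ be the value of $g_i$ at level $k+\frac12$ minus its value at level $\frac12$. If all classes were robust, then for every $a$,
$$\omega_a-\omega_{a+1}=(F_a-F_{a+1})(\boldsymbol X_a^+)-(F_a-F_{a+1})(\boldsymbol X_{a+1}^-)>0.$$
Summing around the cycle gives $0>0$, a contradiction. ∎

## C Detailed Proofs for Section 5

### C.1 Proof of Lemma 5.1

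Set $H=2QB$, $Z=H+Q+1$ and $\operatorname{clip}(t)=\min\{H,\max\{0,t\}\}$. For $\boldsymbol z\in\{-Q-1,\dots,Z\}^W$, let $\boldsymbol X(\boldsymbol z)$ consist of the patches
$$\alpha\Big(1+\frac{\operatorname{clip}(z_w+j)}H\Big)\boldsymbol u_w,\qquad w\in[W],\quad j\in\{-Z,\dots,Z\},$$
followed by zero patches. Thus $P_R=W(2Z+1)$. Define $\boldsymbol T_a$ as $\boldsymbol X(2Q\boldsymbol h_a)$ with each zero patch replaced by $\beta\boldsymbol v_a$.

**Separation.** For $a\ne b$ we may assume that $h_{aw}=B$ and $h_{bw}=0$ for some $w$. Then $\boldsymbol T_a$ has $Z+1$ patches with $\boldsymbol u_w$-coordinate $2\alpha$. Only $Z$ patches of $\boldsymbol T_b$ have $\boldsymbol u_w$-coordinate above $\alpha$. Every permutation therefore leaves a difference of at least $\alpha$. The identity leaves a difference of at most $\alpha$, so $\Delta=\alpha$.

**Affine logits.** Increase $z_w$ by one within its range. The multiset of clipped values loses $\operatorname{clip}(z_w-Z)=0$, gains $\operatorname{clip}(z_w+1+Z)=H$, and is otherwise unchanged. Hence
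$$F_i(\boldsymbol X(\boldsymbol z))=F_i(\boldsymbol X(\boldsymbol 0))+\langle\boldsymbol\omega_i,\boldsymbol z\rangle,\qquad\omega_{iw}:=g_i(2\alpha\boldsymbol u_w)-g_i(\alpha\boldsymbol u_w).$$

**Attack.** Since $\beta\le\epsilon$ and $\alpha(Q+1)/H\le\epsilon$,
$$\boldsymbol X(\boldsymbol z)\in\mathcal B_a\quad\text{whenever}\quad\|\boldsymbol z-2Q\boldsymbol h_a\|_\infty\le Q+1.\tag{2}$$
For robust classes $a\ne b$, put $\boldsymbol\delta=(Q+1)\operatorname{sign}(\boldsymbol\omega_a-\boldsymbol\omega_b)$. Then $F_a-F_b$ is positive at $\boldsymbol X(2Q\boldsymbol h_a-\boldsymbol\delta)$ and negative at $\boldsymbol X(2Q\boldsymbol h_b+\boldsymbol\delta)$. Subtracting gives
$$2Q\langle\boldsymbol\omega_a-\boldsymbol\omega_b,\boldsymbol h_a-\boldsymbol h_b\rangle>2(Q+1)\|\boldsymbol\omega_a-\boldsymbol\omega_b\|_1,$$
which is (1). Note that we used correctness only on the inputs in (2). ∎

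### C.2 Proof of Lemma 5.2

We claim that every $U\subseteq S$ with $|U|\ge2$ has a partition into nonempty sets $V,V'$ whose crossing weight is less than $BQ\eta\min\{|V|,|V'|\}$.

Suppose some $U$ has none, and fix $w$. In any cut of $U$, the $w$-long crossing pairs weigh at most $\eta\min\{|V|,|V'|\}$. This is at most a $1/(BQ)$ fraction of the crossing weight. Apply this to the cuts $V=\{a\in U:\omega_{aw}>t\}$ and integrate over $t\in\mathbb R$. With sums over pairs in $U$, we obtain
$$B\sum_{w\text{-long}}\lambda_{ab}|\omega_{aw}-\omega_{bw}|\le\frac1Q\sum\lambda_{ab}|\omega_{aw}-\omega_{bw}|.$$
Now $|h_{aw}-h_{bw}|$ is at most $B$ for $w$-long pairs and at most $1$ for the others. Summing over $w$ gives
$$\sum\lambda_{ab}\langle\boldsymbol\omega_a-\boldsymbol\omega_b,\boldsymbol h_a-\boldsymbol h_b\rangle\le\Big(1+\frac1Q\Big)\sum\lambda_{ab}\|\boldsymbol\omega_a-\boldsymbol\omega_b\|_1.$$
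Since $\eta>0$, our supposition forces some pair in $U$ to have positive weight. The last display then contradicts (1), proving the claim.

Use the claim to split $S$ recursively into singletons. At each split, charge $BQ\eta$ to every vertex on the smaller side. These charges cover the weight of all pairs. Each vertex is charged at most $\log k$ times, because its part shrinks by at least half at each charge. ∎

### C.3 Proof of Lemma 5.3

Join a patch of $\boldsymbol T_a$ to a patch of $\boldsymbol T_b$ when their distance is less than $\Delta$. This bipartite graph has no perfect matching. By Hall's theorem, some $m$ patches of $\boldsymbol T_a$ have fewer than $m$ neighbors in total.

Let $f(\boldsymbol x)$ be the $\ell_\infty$-distance from $\boldsymbol x$ to the nearest of these $m$ patches. Let $q(\boldsymbol X)$ be the $m$-th smallest of $f(\boldsymbol x_1),\dots,f(\boldsymbol x_P)$, and put $q_c=q(\boldsymbol T_c)$. Then $q_a=0$ and $q_b\ge\Delta$. The function $q$ is permutation invariant and 1-Lipschitz, so $|q-q_c|\le\epsilon$ on $\mathcal B_c$.

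Let $\chi$ equal $1$ on $(-\infty,t+\epsilon]$, equal $0$ on $[t'-\epsilon,\infty)$, and be linear in between. Define
$$\psi(\boldsymbol x)=\chi(f(\boldsymbol x))-\frac{m-1/2}{P}.$$
This bounded function is built from affine maps, maxima and minima, so it is a ReLU network. On $\mathcal B_c$ with $q_c\le t$, at least $m$ patches have $\chi(f)=1$, so $\varphi\ge1/2$. On $\mathcal B_c$ with $q_c\ge t'$, at most $m-1$ patches have $\chi(f)>0$, so $\varphi\le-1/2$.

For the second claim, add $C\varphi$ to the logits realizing $L$, and subtract $C\varphi$ from those realizing $L'$. Comparisons within each set are unchanged. The original logits are bounded, so all comparisons across the two sets are correct for large $C$. ∎

## D Proof for Section 4

Throughout this appendix, $\Lambda=\log k$.

### D.1 Proof of Theorem 4.1

Put $\ell=8\log\Lambda$ and $R=(\Lambda/\ell^2)^{1/J}$. The claim is that $|S|\le2^{24\Lambda/R}$. If $R<2$, this bound exceeds $k$, and a family with private features suffices. So assume $R\ge2$, which implies $J\le\log\Lambda$. Define
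$$s_j=\ell R^{j-1}\ \ (j\in[J]),\qquad n=\lceil2s_J\rceil,\qquad\rho=2/R,$$
$$M=\lceil4k^{2/n}\rceil,\qquad K=\lceil\Lambda^3\rceil+1.$$
Since $s_J=\Lambda/(\ell R)\ge1$, we have $n\le3\Lambda/(\ell R)\le\Lambda$.

#### D.1.1 Construction of the Code

A word in $[M]^n$ agrees in more than $n/2$ positions with at most $2^nM^{n/2}$ words. Greedy selection therefore gives at least $(M/4)^{n/2}\ge k$ words, any two of which differ in at least $n/2\ge s_J$ positions. Identify the classes with $k$ of these words.

For $A\subseteq[n]$, let $\operatorname{lev}(A)=|\{j\in[J]:|A|\ge s_j\}|$. Introduce one coordinate $w=(a,b)$ for each pair of classes, ordered arbitrarily. For a class $c$, set
$$A_w(c)=\{i:c_i=a_i\ne b_i\},\qquad A'_w(c)=\{i:c_i=b_i\ne a_i\},$$
$$h_{cw}=J+\operatorname{lev}(A_w(c))-\operatorname{lev}(A'_w(c)).$$
Then $h_{aw}=2J$ and $h_{bw}=0$, so this is a $B$-code with $B=2J$. Take the family given by Lemma 5.1 with $Q=\lceil\sqrt\Lambda\rceil$. The radius in the theorem meets the hypothesis of that lemma, so (1) holds on $S$.

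#### D.1.2 Large Sets Carry Large Weight

Suppose, for a contradiction, that
$$|S|\ge2M^{2\rho n}(nK)^n.\tag{3}$$
For each $I\subseteq[n]$, group the words of $S$ by their restriction to $I$. In each group, fix a maximal collection of disjoint $K$-sunflowers. By Lemma A.1, at most $(nK)^n$ words per group remain uncovered.

Now let $I$ contain each position independently with probability $\rho$. For distinct $c,c'\in S$, define
$$\lambda_{cc'}=\frac{\mathbb P_I[\,c\text{ and }c'\text{ lie in the same chosen sunflower}\,]}{K-1}.$$
The total weight is half the expected number of covered words. By Markov's inequality, $|I|\le2\rho n$ with probability at least $1/2$. In that event there are at most $M^{2\rho n}$ groups, so by (3) at least half of $S$ is covered. Hence
$$\sum\lambda_{cc'}\ge|S|/8.\tag{4}$$

#### D.1.3 Long Pairs Carry Small Weight

Fix $c\in S$ and $w=(a,b)$. Call $I$ *good* if
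$$\operatorname{lev}(A\cap I)\ge\operatorname{lev}(A)-1\quad\text{for both }A=A_w(c)\text{ and }A=A'_w(c).$$
The inequality is automatic when $\operatorname{lev}(A)\le1$. If $\operatorname{lev}(A)=j\ge2$, then $|A\cap I|$ is binomial with mean at least $\rho s_j=2s_{j-1}\ge2\ell$. By Lemma A.2, it is less than $s_{j-1}$ with probability at most $e^{-\ell/4}\le\Lambda^{-2}$. So $I$ is good except with probability $2\Lambda^{-2}$.

Fix a good $I$ for which $c$ is covered. Call another word $c'$ of its sunflower *exceptional* if, at some position $i$, we have $c'_i\ne c_i$ and $c'_i\in\{a_i,b_i\}$. At such a position, all letters of the sunflower are distinct. Each position thus accounts for at most two exceptional words, giving at most $2n$ in total.

A non-exceptional $c'$ agrees with $c$ on $I$ and has no new agreement with $a$ or $b$. Therefore
$$A_w(c)\cap I\subseteq A_w(c')\subseteq A_w(c),$$
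and likewise for $A'_w$. In passing from $c$ to $c'$, each of the two levels drops by $0$ or $1$. Their difference changes by at most $1$, so $\{c,c'\}$ is not $w$-long.

The $w$-long pairs containing $c$ consequently weigh at most
$$\frac2{\Lambda^2}+\frac{2n}{K-1}\le\frac4{\Lambda^2}=:\eta.$$

#### D.1.4 Completing the Proof

For $k\ge k_0$, Lemma 5.2 gives
$$\sum\lambda_{cc'}\le\frac{8\lceil\sqrt\Lambda\rceil\log\Lambda}{\Lambda}\,|S|<\frac{|S|}8,$$
contradicting (4). So (3) is false.

It remains to bound the right side of (3). We have $\log M\le3+2\Lambda/n$, $\log(nK)\le\ell$ and $R\le\Lambda$. Its logarithm is therefore at most
$$1+\frac4R(3n+2\Lambda)+n\ell\le\frac\Lambda R+\frac{20\Lambda}R+\frac{3\Lambda}R=\frac{24\Lambda}R.\qquad∎$$

### D.2 Proof of Theorem 4.2

Let $\theta=\Lambda^{-1/J}\le1$ and $\gamma=\Delta/(2J-1)>2\epsilon$. We show by induction that every nonempty $S\subseteq[k]$ has a realizable subset of size at least $|S|^\theta$. The case $S=[k]$ is the theorem.

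For $|S|\ge2$, apply Lemma 5.3 to two classes of $S$. Let $x_t$ and $y_t$ be the fractions of $S$ with $q_c\le t\gamma$ and $q_c\ge t\gamma$, respectively. Then
$$x_0\ge1/k,\qquad y_{2J-1}\ge1/k,\qquad x_t+y_t\ge1.$$
We claim that $x_t^\theta+y_{t+1}^\theta\ge1$ for some $t\in\{0,\dots,2J-2\}$. Otherwise, since $z^\theta\ge z$ on $[0,1]$, every such $t$ satisfies
$$x_t^\theta<1-y_{t+1}\le x_{t+1},\qquad y_{t+1}^\theta<1-x_t\le y_t.$$
Iterating $J-1$ times from each end gives $x_{J-1},y_J\ge k^{-\theta^{J-1}}$. Then $x_{J-1}^\theta+y_J^\theta\ge2k^{-\theta^J}=1$, a contradiction.

For this $t$, the sets $\{c\in S:q_c\le t\gamma\}$ and $\{c\in S:q_c\ge(t+1)\gamma\}$ are nonempty and disjoint. Induction and Lemma 5.3 give a realizable subset of size at least $(x_t^\theta+y_{t+1}^\theta)|S|^\theta\ge|S|^\theta$. ∎

### D.3 Proof of Theorem 4.3

**Polynomially many classes.** If $r=O(1/\log\Lambda)$, apply Theorem 4.2 with $J=\lfloor1/(4r)\rfloor$. Then $\Lambda^{-1/J}=\Omega(1)$. If $r\log\Lambda\to\infty$, apply Theorem 4.1 with $J=\lceil1/(2r)\rceil=o(\log\Lambda)$. Then $R\to\infty$, so $k^{24/R}=k^{o(1)}$.

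**Most classes, positive part.** Take $J=\lceil\Lambda\log\Lambda/\delta\rceil$, so that $4J-2<5\Lambda\log\Lambda/\delta$. We have
$$\Lambda^{1-1/J}\ge\Lambda-\Lambda\ln\Lambda/J\ge\Lambda-\delta.$$
Theorem 4.2 then gives at least $2^{-\delta}k\ge(1-\delta)k$ robust classes.

**Most classes, negative part.** Let $B=\lfloor\Lambda/(20\log\Lambda)\rfloor$. We first build a graph of large girth by the method of Erdős (1959). Include each pair of $[k]$ independently with probability $p=\Lambda^5/k$.

The expected number of cycles shorter than $2B$ is at most $\Lambda^{10B}\le\sqrt k$. An independent set of size $t=\lceil k/\Lambda^3\rceil$ exists with probability at most $(ke^{-p(t-1)/2})^t=o(1)$. So some outcome has at most $2\sqrt k$ short cycles and no such independent set. Delete an edge from each short cycle. The resulting graph $G$ has girth at least $2B$ and independence number at most $t+2\sqrt k\le2k/\Lambda^3$.

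For each pair $w=(a,b)$, at most one path of length less than $B$ joins $a$ and $b$. If there is one, delete one of its edges. Call the resulting graph $G_w$, and set
$$h_{cw}=\min\{B,\operatorname{dist}_{G_w}(a,c)\}.$$
This is a $B$-code, and for each $w$ at most one edge of $G$ is $w$-long.

Apply Lemma 5.1 with $Q=1$. The required radius is $\alpha/B\le21\alpha\log\Lambda/\Lambda$. Let $S$ be the set of robust classes, and give weight $1$ to each edge of $G[S]$. By Lemma 5.2 with $\eta=1$, this graph has average degree at most $2B\Lambda$. Lemma A.3 yields
$$|S|\le(1+2B\Lambda)\frac{2k}{\Lambda^3}\le\frac k\Lambda.$$

**All classes.** This follows from Propositions 3.1 and 3.2, since the latter has $\Delta\ge\alpha/3$. ∎

### D.4 Proof of Corollary 4.4

Use the family of Theorem 4.1 with $J=\lceil\alpha\rceil=o(\log\log k)$. Then $R\to\infty$, and every pooled network has at most $k^{o(1)}$ robust classes at radius $3/4$.

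The event $\|\boldsymbol\xi\|_\infty<1/4$ fails with probability at most $2Pd\,e^{-d/32}\le1/k$. On this event, the first three claims follow as below.

- The encoder $g_i(\boldsymbol x)=\operatorname{ReLU}(\langle\boldsymbol v_i,\boldsymbol x\rangle-1/4)$ classifies the sample correctly.
- The network of Proposition 3.1(1), built for radius $5/4<\alpha/2$, is correct on the unit ball around the sample.
- That unit ball contains the ball of radius $3/4$ around $\pi\boldsymbol T_y$. A pooled network can therefore be robust at the sample only if $y$ is one of its $k^{o(1)}$ robust classes.

For overlapping windows, define a pooled network by
$$g_i(\boldsymbol x)=G_i(\boldsymbol 0)+\sum_{j=1}^s\big[G_i(\boldsymbol 0,\dots,\boldsymbol x,\dots,\boldsymbol 0)-G_i(\boldsymbol 0)\big],$$
where $\boldsymbol x$ occupies slot $j$. By a union bound, some window contains two robust patches with probability at most $sP_R^2/P\le1/k$. When no window does, the two networks agree on every $\pi\boldsymbol X(\boldsymbol z)$, because all remaining patches are zero.

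Outside these two exceptional events, robustness at the sample forces this fixed pooled network to be correct on all the inputs in (2) for class $y$. The proof of Theorem 4.1 uses only those inputs, so at most $k^{o(1)}$ labels qualify. The robust accuracy is at most $k^{-1+o(1)}+2/k=k^{-1+o(1)}$. ∎
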